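\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\PC}{\mathcal{C}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\LL}{\mathcal{LL}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\pa}{\mathsf{pa}}

\title{The Pruning Bound for Probabilistic Circuits\\ via a Tangent Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic circuits (PCs) can be compressed by pruning the edges that carry little circuit flow. Dang, Liu, and Van den Broeck (2022) justify this with a theorem that bounds the loss of log-likelihood in terms of the total flow of the pruned edges. Their argument is a long induction over sub-circuits. We give a self-contained proof in a few lines. If all pruned parameters are multiplied by one variable $t$, the likelihood becomes a polynomial in $t$ with nonnegative coefficients, and the bound says that this polynomial lies above its tangent at $t=1$. The proof needs neither smoothness nor decomposability. It also avoids an intermediate inequality of the original argument that fails on a small example.
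\end{abstract}

\section{Introduction}

Probabilistic circuits (PCs)~\cite{choi20} build a distribution out of weighted sums and products. Large trained PCs tend to make little use of most of their edges. Dang, Liu, and Van den Broeck~\cite{dang22} therefore prune the edges with the smallest \emph{circuit flow}. Their main theorem~\cite[Theorem~2]{dang22} is a guarantee for this method: if the pruned edges carry total flow $\varepsilon<1$ on an example, then its log-likelihood falls by at most $-\log(1-\varepsilon)$.

The argument in~\cite[Appendix~B]{dang22} defines a separate system of flows for every sub-circuit. A first induction, with cases for sum and product units, tracks the effect of pruning and renormalizing one edge. A second induction builds on it to handle many edges. Renormalization makes the errors in this second induction take both signs, and the inequality it carries is in fact false in general (Appendix~\ref{app:examples}).

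In this work, we treat all pruned edges at once and leave renormalization to the end. Multiply the pruned parameters by $t$, and let $g(t)=\sum_k a_kt^k$ be the output of the circuit. The coefficients $a_k$ are nonnegative, so
\[
g(1)-g(0)=\sum_{k\ge1}a_k\;\le\;\sum_{k\ge1}k\,a_k=g'(1).
\]
The recursion that computes flows is the chain rule, which gives $g'(1)=\varepsilon\, g(1)$. Hence $g(0)\ge(1-\varepsilon)g(1)$, and renormalizing can only raise the output.

This proves the theorem for arbitrary edge sets, with no sub-circuit flows, no propagation of errors, and no appeal to the one-edge case. The identity between flows and derivatives is known~\cite{darwiche03,liu24}; we include its short proof so that only elementary calculus is assumed. The same identity also yields the exact one-edge formula of~\cite[Theorem~1]{dang22}.

\section{Probabilistic Circuits}

\begin{defn}[Probabilistic Circuit]
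A PC $\PC$ is a finite directed acyclic graph of input, product, and sum units with a single root $r$. The input units are its leaves. Write $\ch(n)$ and $\pa(n)$ for the children and parents of $n$. On an example $\x$, unit $n$ outputs
\begin{equation}\label{eq:pc}
p_n(\x)=
\begin{cases}
f_n(\x) & \text{for an input unit,}\\
\prod_{c\in\ch(n)}p_c(\x) & \text{for a product unit,}\\
\sum_{c\in\ch(n)}\theta_{c|n}\,p_c(\x) & \text{for a sum unit.}
\end{cases}
\end{equation}
Here $f_n$ is a mass function or density in one variable, and the parameters satisfy $\theta_{c|n}\ge0$ and $\sum_c\theta_{c|n}=1$. The likelihood of $\x$ is $p_r(\x)$.
\end{defn}

Equation~\ref{eq:pc} also makes sense for unnormalized parameters. It only adds and multiplies parameters and nonnegative numbers. Thus, for fixed $\x$, \emph{the output $p_r$ is a polynomial in the parameters with nonnegative coefficients}. Derivatives with respect to parameters refer to this polynomial, which has one variable for each sum edge.

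\begin{defn}[Smoothness and Decomposability]
The scope of a unit consists of the variables of the input units reachable from it. A PC is \emph{smooth} if all children of any sum unit share one scope. It is \emph{decomposable} if no two children of a product unit have overlapping scopes.
\end{defn}

A dataset $\data$ is a finite nonempty list of examples. Its mean log-likelihood is $\LL(\data,\PC)=\frac1{|\data|}\sum_{\x\in\data}\log p_r(\x)$. We assume $p_r(\x)>0$ on $\data$, so that this is finite. When $\x$ is fixed, we omit it from the notation.

\section{Pruning via Circuit Flows}

\paragraph{Pruning.}
Let $\edges$ be a set of sum edges. The pruned circuit $\PC_{\setminus\edges}$ is obtained by setting the parameters of $\edges$ to zero and then dividing the parameters of each sum unit by their new total. A unit whose new total is zero is left to output zero.\footnote{One may instead delete the units that have become identically zero and renormalize again. The deletion changes no remaining output, and the renormalization decreases none, so Theorem~\ref{thm:multi} holds under this convention too.} We write $\tilde p_n$ for the outputs of $\PC_{\setminus\edges}$.

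\paragraph{Circuit flows.}
Flows measure the importance of an edge for a given example. They are computed from the root downwards.

\begin{defn}[Circuit Flow]
Fix $\x$. For an edge $(n,c)$, put $w_{n,c}=1$ if $n$ is a product unit, and $w_{n,c}=\theta_{c|n}p_c/p_n$ if $n$ is a sum unit, with $0/0=0$. The flows of units and edges are given by
\begin{equation}\label{eq:flow}
F_r=1,\qquad F_c=\sum_{n\in\pa(c)}w_{n,c}F_n\quad(c\ne r),\qquad F_{n,c}=w_{n,c}F_n .
\end{equation}
The aggregate flow of an edge is $F_{n,c}(\data)=\sum_{\x\in\data}F_{n,c}(\x)$.
\end{defn}

This is the recursion of~\cite[Definition~4]{dang22}, written so that sum and product layers need not alternate.

\paragraph{Flows as derivatives.}
Let $D_n$ be the derivative of the root's output with respect to the output of $n$, as in backpropagation. That is, we replace the output of $n$ by a variable $y$ and differentiate the root's output at $y=p_n$.

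\begin{lem}[Flows are scaled derivatives; cf.~\cite{darwiche03,liu24}]\label{lem:flow}
Fix $\x$ with $p_r>0$. For every unit $n$ we have $p_nD_n=p_rF_n$, and for every sum edge $(n,c)$ we have
\[
\theta_{c|n}\frac{\partial p_r}{\partial\theta_{c|n}}=\theta_{c|n}\,p_c\,D_n=p_rF_{n,c}.
\]
\end{lem}

Appendix~\ref{app:flow} gives the proof.

\section{Bounding the Loss of Likelihood}

The quantity of interest is the drop
\[
\Delta\LL(\data,\PC,\edges)=\LL(\data,\PC)-\LL(\data,\PC_{\setminus\edges})
=-\frac1{|\data|}\sum_{\x\in\data}\log\frac{\tilde p_r(\x)}{p_r(\x)},
\]
where $\log0=-\infty$. For a single edge it has a closed form.

\begin{thm}[Pruning one edge~\cite{dang22}]\label{thm:one}
Let $\PC$ be decomposable, and let $(n,c)$ be a sum edge with $\theta=\theta_{c|n}<1$. Then
\begin{align*}
\Delta\LL(\data,\PC,\{(n,c)\})
&=-\frac1{|\data|}\sum_{\x\in\data}\log\frac{1-\theta+\theta F_n(\x)-F_{n,c}(\x)}{1-\theta}\\
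&\le-\frac1{|\data|}\sum_{\x\in\data}\log\bigl(1-F_{n,c}(\x)\bigr).
\end{align*}
\end{thm}

The proof is in Appendix~\ref{app:one}. The formula is exact because decomposability makes the likelihood an affine function of the output of $n$. We turn to the main theorem, whose proof does not use Theorem~\ref{thm:one}.

\begin{thm}[Pruning multiple edges~\cite{dang22}]\label{thm:multi}
Let $\PC$ be any PC, not necessarily smooth or decomposable. Let $\edges$ be a set of sum edges such that $\varepsilon(\x):=\sum_{(n,c)\in\edges}F_{n,c}(\x)<1$ for all $\x\in\data$. Then
\begin{equation}\label{eq:bound}
\Delta\LL(\data,\PC,\edges)\;\le\;B:=-\frac1{|\data|}\sum_{\x\in\data}\log\bigl(1-\varepsilon(\x)\bigr).
\end{equation}
Moreover, $B$ is approximated by $S:=\frac1{|\data|}\sum_{(n,c)\in\edges}F_{n,c}(\data)$, in the sense that
\begin{equation}\label{eq:approx}
S\le B\le\frac{S}{1-\max_{\x\in\data}\varepsilon(\x)}.
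\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:multi}. Equation~\ref{eq:approx} is a precise form of the relation written $B\approx S$ in~\cite{dang22}. The function $-\log(1-\varepsilon)$ in Equation~\ref{eq:bound} cannot be lowered at any value of $\varepsilon$ (Appendix~\ref{app:examples}).

\section{Related Work}

Theorems~\ref{thm:one} and~\ref{thm:multi} are due to Dang et al.~\cite{dang22}, and theirs is the only earlier argument for Theorem~\ref{thm:multi} that we know. Flows had been used before for parameter learning~\cite{choi21}. Reading derivatives of a circuit as probabilities, and using multilinearity to find the effect of a local change, go back to Darwiche~\cite{darwiche03}. Lemma~\ref{lem:flow} appears in logarithmic form in Liu et al.~\cite[Appendix~B.2]{liu24}. Zhao et al.~\cite{zhao16} use the nonnegative coefficients of the likelihood polynomial for parameter learning, and identify its monomials with induced trees when the PC is smooth and decomposable. In that setting, our inequality can be read as a union bound over the pruned edges that an induced tree may contain. Working with $g$ avoids having to construct these trees.

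For neural networks, Mozer and Smolensky~\cite{mozer88} attach a gate to a unit and estimate the effect of closing it by a derivative at the open position. Our variable $t$ is such a gate, shared by all pruned edges, and nonnegativity turns the estimate into a bound. The closest analogue we know is due to Gonon et al.~\cite{gonon25}. They bound the pruning error of a ReLU network by a sum of scores, each equal to a weight times a derivative of the path-norm. Our contribution is to combine these known ideas into a direct proof of the pruning theorem for PCs.

\section{Conclusions}

The flow bound for pruning is the tangent-line inequality for a univariate polynomial with nonnegative coefficients. It therefore holds for every PC. Decomposability enters only in the exact formula for one edge.

\begin{thebibliography}{9}

\bibitem{choi20}
YooJung Choi, Antonio Vergari, and Guy Van den Broeck.
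Probabilistic circuits: A unifying framework for tractable probabilistic models.
Technical report, 2020.

\bibitem{choi21}
YooJung Choi, Meihua Dang, and Guy Van den Broeck.
Group fairness by probabilistic modeling with latent fair decisions.
In \emph{AAAI}, 2021. arXiv:2009.09031.

\bibitem{dang22}
Meihua Dang, Anji Liu, and Guy Van den Broeck.
Sparse probabilistic circuits via pruning and growing.
In \emph{NeurIPS}, 2022. arXiv:2211.12551.

\bibitem{darwiche03}
Adnan Darwiche.
A differential approach to inference in Bayesian networks.
\emph{Journal of the ACM}, 2003.

\bibitem{gonon25}
Antoine Gonon, Nicolas Brisebarre, Elisa Riccietti, and R\'emi Gribonval.
A rescaling-invariant Lipschitz bound based on path-metrics for modern ReLU network parameterizations.
In \emph{ICML}, 2025. arXiv:2405.15006.

\bibitem{liu24}
Anji Liu, Kareem Ahmed, and Guy Van den Broeck.
Scaling tractable probabilistic circuits: A systems perspective.
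In \emph{ICML}, 2024. arXiv:2406.00766.

\bibitem{mozer88}
Michael C. Mozer and Paul Smolensky.
Skeletonization: A technique for trimming the fat from a network via relevance assessment.
In \emph{NIPS}, 1988.

\bibitem{zhao16}
Han Zhao, Pascal Poupart, and Geoff Gordon.
A unified approach for learning the parameters of sum-product networks.
In \emph{NIPS}, 2016. arXiv:1601.00318.

\end{thebibliography}

\appendix

\section{Proofs}

Sections~\ref{app:flow} and~\ref{app:multi} together form the complete proof of the main theorem.

\subsection{Flows as Derivatives}\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $d_{n,c}$ be the partial derivative of the operation at $n$ with respect to its argument $p_c$. It equals $\theta_{c|n}$ at a sum unit, and the product of the other children's outputs at a product unit. In both cases $p_c\,d_{n,c}=w_{n,c}\,p_n$. (At a sum unit with $p_n=0$, both sides vanish by nonnegativity.) For $c\ne r$, the chain rule gives
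\[
p_cD_c=\sum_{n\in\pa(c)}p_c\,d_{n,c}\,D_n=\sum_{n\in\pa(c)}w_{n,c}\,p_nD_n .
\]
Since $D_r=1$, the numbers $p_nD_n/p_r$ satisfy the recursion in Equation~\ref{eq:flow}, so they equal $F_n$. Finally, $\theta_{c|n}$ occurs only in the operation at $n$, with coefficient $p_c$. Hence
\[
\theta_{c|n}\frac{\partial p_r}{\partial\theta_{c|n}}=\theta_{c|n}\,p_c\,D_n=w_{n,c}\,p_nD_n=p_rF_{n,c}.\qedhere
\]
\end{proof}

\subsection{Pruning One Edge}\label{app:one}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Fix $\x\in\data$ and replace the output of $n$ by a variable $y$. By decomposability, at most one child of any product unit depends on $y$. So the root outputs $A+D_ny$ for some constant $A\ge0$. Pruning changes $y$ from $p_n$ to $(p_n-\theta p_c)/(1-\theta)$, that is, by $\theta(p_n-p_c)/(1-\theta)$. By Lemma~\ref{lem:flow},
\[
\frac{\tilde p_r}{p_r}
=1+\frac{\theta F_n-F_{n,c}}{1-\theta}
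=1-F_{n,c}+\frac{\theta\,(F_n-F_{n,c})}{1-\theta}
\ge1-F_{n,c}\ge0,
\]
where the inequalities use $F_{n,c}\le F_n=1-A/p_r\le1$. Take negative logarithms and average over $\data$.
\end{proof}

\subsection{Pruning Multiple Edges}\label{app:multi}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Fix $\x\in\data$. Multiply the parameter of every edge in $\edges$ by $t$, without renormalizing. The root then outputs a polynomial $g(t)=\sum_ka_kt^k$ with all $a_k\ge0$ and $g(1)=p_r$. By Lemma~\ref{lem:flow},
\[
p_r-g(0)=\sum_{k\ge1}a_k\le\sum_{k\ge1}k\,a_k=g'(1)
=\sum_{(n,c)\in\edges}\theta_{c|n}\frac{\partial p_r}{\partial\theta_{c|n}}
=\varepsilon(\x)\,p_r .
\]
The pruned circuit is the circuit at $t=0$, renormalized. Renormalizing divides parameters by numbers in $(0,1]$, which cannot decrease a polynomial with nonnegative coefficients. Therefore
\[
\tilde p_r\ge g(0)\ge\bigl(1-\varepsilon(\x)\bigr)\,p_r>0 .
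\]
Taking logarithms and averaging over $\data$ gives Equation~\ref{eq:bound}.

For Equation~\ref{eq:approx}, note that $S$ is the average of $\varepsilon(\x)$ over $\data$. It remains to average the inequalities $u\le-\log(1-u)\le u/(1-u)$, valid for $0\le u<1$, at $u=\varepsilon(\x)$.
\end{proof}

\section{Examples}\label{app:examples}

\paragraph{The bound is sharp.}
Let $0\le\varepsilon<1$ and $0<\delta\le\frac12$. Take one sum unit with parameters $\delta$ and $1-\delta$ over two Bernoulli inputs whose values at $\x$ are $\varepsilon$ and $(1-\varepsilon)\delta/(1-\delta)$. Then $p_r=\delta$, and the first edge has flow $\varepsilon$. Pruning this edge lowers the log-likelihood of $\x$ by $\log\frac{1-\delta}{1-\varepsilon}$, which tends to $-\log(1-\varepsilon)$ as $\delta\to0$.

\paragraph{The earlier induction hypothesis can fail.}
At the root, the inequality carried through the induction in~\cite[Appendix~B.2]{dang22} reads
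\begin{equation}\label{eq:old}
1-\frac{\tilde p_r}{p_r}\le\sum_{(n,c)\in\edges}\frac{F_{n,c}-\theta_{c|n}F_n}{1-\theta_{c|n}} .
\end{equation}
Let the root be the product of two sum units over different variables, each an equal mixture of two Bernoulli inputs. Let the input values at $\x$ be $(0.6,\,0.4)$ for the first sum unit and $(0.2,\,0.8)$ for the second, and prune the first edge of each. This PC is smooth and decomposable. Both sum units have flow $1$, and the pruned edges have total flow $0.6+0.2<1$.

Here $p_r=0.25$ and $\tilde p_r=0.32$. The left side of Equation~\ref{eq:old} is $-0.28$, which exceeds the right side, $0.2-0.6=-0.4$. The cause is the product step of the induction. It applies $1-\prod_i(1-u_i)\le\sum_iu_i$ to relative losses $u_i$, and after renormalization these can have opposite signs. The statement of Theorem~\ref{thm:multi} is unaffected, as Section~\ref{app:multi} shows.

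\end{document}
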